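\documentclass[3p,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\begin{frontmatter}
\title{Sinkhorn priorities can reverse exponentially many times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how strongly the Sinkhorn-based prioritization method of Brunelli and Lorenzini can depend on the numerical scale. Suppose that wins, ties, and losses among $n$ alternatives are recorded as $t$, $1$, and $1/t$. For $n\le4$ the resulting ranking does not depend on $t$. We show that, for large $n$, the best alternative can change $2^{\Omega(n)}$ times as $t$ goes from $2$ to $9$. No pair of alternatives can be reversed more than $2^{O(n)}$ times, while for the eigenvector method the bound is $O(n^2)$. The lower bound comes from a construction in which auxiliary alternatives make the leading log-priorities approximate prescribed polynomials on $[2,9]$, up to a common shift and a positive factor. The construction also gives matrices on Saaty's scale for which the Sinkhorn--Knopp algorithm, in exact arithmetic, selects a wrong best alternative in each of its first $2^{\Omega(n)}$ iterations. This too is optimal up to the constant in the exponent. The margins in these examples are extremely small, and we prove that frequent reversals on $[2,9]$ force small margins.
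\end{abstract}
\end{frontmatter}

\section{Introduction}

Decision-makers can often say which of two alternatives they prefer without being able to say by how much. Before such answers are collected in a pairwise comparison matrix, someone has to decide whether ``better'' means twice as good or nine times as good. This choice is largely conventional, and it is therefore important to know how it affects the final ranking.

For the classical prioritization methods, the question has a long history. The geometric mean method gives the same ranking when all comparisons are raised to a common positive power \citep{PetroczyCsato2021}. \citet{GenestEtAl1993} showed that the eigenvector method does not, even if only wins and losses are recorded, and \citet{BozokiCsato2026} review this phenomenon. Other authors have constructed examples with prescribed rankings. \citet{Tran2013} did so for pairs of methods, and \citet{FurtadoJohnson2026} for the right and inverse left eigenvectors. In a neighbouring field, \citet{BressanPeserico2010} found graphs whose leading nodes take all possible orders as the damping factor of PageRank varies.

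Recently, \citet{BrunelliLorenzini2026} derived a new prioritization method from entropy-regularized optimal transport. Several of their results suggest that it responds tamely to the scale. It coincides with the geometric mean method for three and four alternatives, it stays close to that method in their simulations, and the associated inconsistency index is monotone when preferences are intensified. They also list polynomial-time approximability among its properties, and they observe that about twelve iterations of the Sinkhorn--Knopp algorithm often suffice.

The literature on matrix scaling explains the last observation, since the algorithm converges linearly on positive matrices \citep{FranklinLorenz1989}; see \citet{He2025} for recent upper and lower bounds. These results concern the size of the error, and not the order of the priorities. There are also signs that the exact solution is complicated. Its entries satisfy algebraic equations whose degree appears to grow exponentially \citep{RowlandWu2024}, and on infinite spaces it need not converge as the regularization vanishes \citep{Gwozdz2026}. We are not aware of an earlier bound on the number of rank reversals that it can produce.

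In this paper, we determine the worst case up to the constant in the exponent. With $n$ alternatives and fixed ordinal judgments, the largest number of reversals of a pair is $2^{\Theta(n)}$. Thus the scale invariance of the cases $n\le4$ does not extend even to a subexponential bound, although the eigenvector method obeys a quadratic one. The number of iterations needed to recover the strict preferences between priorities can also be exponential, even on Saaty's scale. Both lower bounds follow from one construction, which turns an arithmetic computation into a pattern of wins, ties, and losses.

Section~\ref{sec:pc} fixes the notation. Section~\ref{sec:program} presents the construction, and Section~\ref{sec:bounds} derives the lower bounds together with the corresponding upper bounds. Section~\ref{sec:end} discusses their scope. The proofs are collected in the Appendix.

\section{Pairwise comparisons and Sinkhorn scaling}
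\label{sec:pc}

A \emph{pairwise comparison matrix} is a positive matrix $\mathbf A=(a_{ij})_{n\times n}$ with $a_{ij}a_{ji}=1$ for all $i,j$. It is \emph{on Saaty's scale} if its entries are among $1,\ldots,9$ and their reciprocals. We write $\circ$ for the Hadamard product and $\mathbf J$ for the all-ones matrix. Quotients and roots of vectors are taken componentwise. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

\subsection{Priority vector}

The geometric mean method assigns to alternative $i$ the weight $(\prod_ja_{ij})^{1/n}$. The eigenvector method \citep{Saaty1977} uses the Perron vector of $\mathbf A$, and its eigenvalue gives the inconsistency index $CI(\mathbf A)=(\lambda_{\max}-n)/(n-1)$. The third method rests on the following result.

\begin{theorem}[\citealp{Sinkhorn1964}]
Every positive square matrix $\mathbf A$ has positive vectors $\mathbf x,\mathbf y$ for which $\mathbf S=(x_ia_{ij}y_j)$ is doubly stochastic. They are unique up to multiplying $\mathbf x$ and dividing $\mathbf y$ by the same positive number.
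\end{theorem}

\begin{definition}[\citealp{BrunelliLorenzini2026}]
The \emph{Sinkhorn priority vector} of $\mathbf A$ is $\mathbf w=\sqrt{\mathbf y/\mathbf x}$.
\end{definition}

If $\mathbf D$ is a positive diagonal matrix, then $\mathbf D\mathbf A\mathbf D^{-1}$ has priority vector $\mathbf D\mathbf w$. This is property Q7 of \citet{BrunelliLorenzini2026}. The Sinkhorn--Knopp algorithm, in the form used by these authors, is
\begin{equation}
\label{eq:SK}
\mathbf x^{(0)}=\mathbf 1,\qquad
\mathbf y^{(h)}=1/(\mathbf A^\top\mathbf x^{(h-1)}),\qquad
\mathbf x^{(h)}=1/(\mathbf A\mathbf y^{(h)}).
\end{equation}
When it is stopped after $h$ iterations, it gives the priorities $\mathbf w^{(h)}=\sqrt{\mathbf y^{(h)}/\mathbf x^{(h)}}$. We assume exact arithmetic throughout.

\subsection{Intensity of preferences}

A \emph{pattern} is a skew-symmetric matrix $\mathbf T=(\tau_{ij})$ with entries in $\{-1,0,1\}$. We say that $i$ \emph{beats} $j$ if $\tau_{ij}=1$, and that they \emph{tie} if $\tau_{ij}=0$. An intensity $t>1$ turns the pattern into the pairwise comparison matrix
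\[
\mathbf A(t)=(t^{\tau_{ij}})_{n\times n},
\]
whose Sinkhorn priority vector we denote by $\mathbf w(t)$. A \emph{reversal} of the pair $i,j$ is a sign change of $t\mapsto w_i(t)-w_j(t)$, and likewise for other methods. The geometric mean method ranks by the row sums of $\mathbf T$ and has no reversals. By the equivalences proved by \citet{BrunelliLorenzini2026}, the same holds for Sinkhorn priorities if $n\le4$.

The parameter $t$ also has a meaning in optimal transport. For the fixed cost matrix $-\mathbf T$, unit marginals, and regularization parameter $\alpha$, the optimal plan is the Sinkhorn scaling of $\mathbf A(e^{1/\alpha})$. Our results therefore also describe the dual solution of a transport problem with three cost values as $\alpha$ varies.

\section{Programming the priorities}
\label{sec:program}

We need a form of computation that fits the scaling equations.

\begin{definition}
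A \emph{squaring program} of width $W\ge2$ and depth $L\ge1$ consists of vectors $\mathbf b,\mathbf b'\in\mathbb Z^W$ and matrices $\mathbf N_1,\ldots,\mathbf N_L\in\mathbb Z^{W\times W}$, all with entries of absolute value at most $W$. It computes
\[
\mathbf p^{0}(t)=t\,\mathbf b+\mathbf b',\qquad
\mathbf p^{j}(t)=\mathbf N_j\bigl(\mathbf p^{j-1}(t)\circ\mathbf p^{j-1}(t)\bigr),
\]
and its \emph{output} is the vector of polynomials $\mathbf p^L=(p_1,\ldots,p_W)$.
\end{definition}

\begin{example}
\label{ex:cheb}
Start from $(2t-11,0,7)$ and apply $L$ times the map $(X,0,Y)\mapsto(2X^2-Y^2,0,Y^2)$. With zero coordinates added, this is a program of width $11$. Writing $2t-11=7\cos\varphi$, we obtain $p_1=7^{2^L}\cos(2^L\varphi)$ and $p_2=0$. Hence $p_1-p_2$ takes alternately the values $\pm7^{2^L}$ at $2^L+1$ points of $[2,9]$.
\end{example}

Squaring programs can perform any computation with polynomials. Recall that a \emph{straight-line program} of length $L\ge2$ is a sequence $g_0=1,g_1=t,g_2,\ldots,g_L$ in which each $g_j$ with $j\ge2$ is the sum, difference, or product of two earlier terms.

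\begin{lemma}
\label{lem:slp}
A straight-line program of length $L$ can be converted in polynomial time into a squaring program of width $O(L^2)$ and depth $L-1$ whose output contains $\kappa g_0,\ldots,\kappa g_L$, in any prescribed positions, for some positive integer $\kappa$.
\end{lemma}

The next result is the basis of all our lower bounds.

\begin{proposition}
\label{prop:main}
Consider a squaring program of width $W$ and depth $L$, and integers $k\ge1$ and $1\le m\le W$. For every $n\ge CW^9(L+k)$ one can construct, in time polynomial in $n$, a pattern of order $n$ with the following properties for all $t\in[2,9]$:
\begin{enumerate}
\item alternatives $1,\ldots,m$ have larger Sinkhorn priorities than all the others;
\item there are numbers $\beta(t)$ and $0<\gamma(t)\le2^{-2^k}$ such that, for $i=1,\ldots,m$,
\begin{equation}
\label{eq:main}
\log w_i(t)=\beta(t)+\gamma(t)\bigl(p_i(t)+\varepsilon_i(t)\bigr),\qquad|\varepsilon_i(t)|\le2^{-2^k};
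\end{equation}
\item $CI(\mathbf A(t))\le CW^6/n$.
\end{enumerate}
\end{proposition}

Thus the leading alternatives are ranked like the numbers $p_i(t)$ whenever these differ by more than twice the error bound. For a fixed width, each squaring costs only a constant number of alternatives.

Let us outline the mechanism. The alternatives are arranged in layers, and a number $\sigma$ is stored in four groups whose inverse scaling factors are roughly $H+\sigma$, $H-\sigma$, $H$, and $H$. Suitable comparisons make the next layer respond to
\[
\frac1{H+\sigma}+\frac1{H-\sigma}-\frac1H-\frac1H\approx\frac{2\sigma^2}{H^3}.
\]
The difficulty is that every comparison acts in both directions, so each layer disturbs the one that feeds it. We arrange for the leading part of this disturbance to multiply all numbers in a layer by the same factor, which is then absorbed into $\gamma(t)$.

Some ingredients are familiar from complexity theory. Arithmetic circuits have been encoded in semidefinite programs \citep{TarasovVyalyi2008} and in fixed-point equations \citep{EtessamiYannakakis2009}. Using a second-order Taylor term as a squaring gate, on numbers first made tiny by repeated squaring, is an idea found in \citet{MiltzowSchmiermann2021}. In those settings each gate can be given constraints of its own, whereas here only the pattern can be chosen.

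A first consequence is that the rankings obtained with different intensities need not be related at all.

\begin{proposition}
\label{prop:any}
Assign a strict ranking of $\{1,\ldots,m\}$ to each of finitely many disjoint closed subintervals of $[2,9]$. Then there is a pattern, with additional alternatives, such that throughout each subinterval the alternatives $1,\ldots,m$ occupy the first $m$ places in the assigned order.
\end{proposition}

\section{Worst-case bounds}
\label{sec:bounds}

\subsection{Rank reversals}

Since Example~\ref{ex:cheb} has a fixed width, it yields a number of reversals that is exponential in $n$ itself. This is the main result of the paper.

\begin{proposition}
\label{prop:reversals}
For every sufficiently large $n$ there is a pattern of order $n$ such that alternatives $1$ and $2$ have the two largest Sinkhorn priorities for all $t\in[2,9]$ and are reversed at least $2^{cn}$ times in this interval, while $CI(\mathbf A(t))\le C/n$ throughout it.

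Conversely, for every pattern of order $n$, each pair is reversed on $(1,\infty)$ at most $15\cdot25^n$ times by the Sinkhorn priorities, and fewer than $8n^2$ times by the eigenvector method.
\end{proposition}

In particular, no fixed threshold on $CI$ excludes the phenomenon. The two leading priorities in these examples are extremely close, and one may wonder whether a better construction could separate them. The answer is negative.

\begin{proposition}
\label{prop:margin}
For a pattern of any order, if $w_i(t)=w_j(t)$ at $R$ distinct points of $[2,9]$, then $|\log(w_i(t)/w_j(t))|\le Ce^{-cR}$ for all $t\in[2,9]$.
\end{proposition}

This is also a guarantee for the method. Two alternatives whose priorities differ by a fixed percentage at one intensity in $[2,9]$ can be reversed there only a bounded number of times, however large $n$ is.

\subsection{Number of iterations}

On Saaty's scale the iteration \eqref{eq:SK} converges linearly, at a rate independent of $n$. Nevertheless, it can take exponentially long to identify a best alternative.

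\begin{proposition}
\label{prop:iterations}
For every sufficiently large $n$ divisible by $4$ there is a pairwise comparison matrix of order $n$ on Saaty's scale such that, for all $1\le h\le2^{cn}$, no alternative that maximizes $\mathbf w^{(h)}$ maximizes $\mathbf w$.

Conversely, for every matrix of order $n$ on Saaty's scale, $w_i>w_j$ implies $w_i^{(h)}>w_j^{(h)}$ for all $h\ge2^{Cn}$.
\end{proposition}

\begin{note}
Other algorithms also face an obstacle. The problem PosSLP asks whether an integer $z$ given by a straight-line program is positive, and no polynomial-time algorithm for it is known \citep{AllenderEtAl2009}. Apply Lemma~\ref{lem:slp} to $2z-1$ and $0$, and then Proposition~\ref{prop:main} with $m=2$, $k=1$, and $t=2$. This produces in polynomial time a matrix with entries in $\{1/2,1,2\}$ for which $w_1>w_2$ if and only if $z>0$. Hence the computability property Q2 of \citet{BrunelliLorenzini2026} cannot be extended from approximate weights to the exact ranking unless PosSLP is solvable in polynomial time.
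\end{note}

\section{Discussion and conclusions}
\label{sec:end}

We have shown that the three prioritization methods differ sharply in their worst-case dependence on the scale. A pair of alternatives is never reversed by the geometric mean method, at most $O(n^2)$ times by the eigenvector method, and up to $2^{\Theta(n)}$ times by the Sinkhorn priorities. The method that agrees with the geometric mean in more of the small cases is thus the less regular of the two for large $n$.

These results do not contradict the simulations of \citet{BrunelliLorenzini2026}. Our constants are not optimized, the matrices are far larger than those elicited from a single expert, and the margins are far below numerical precision. The results limit the theorems that can be proved about the method. They also suggest, together with Proposition~\ref{prop:margin}, that a Sinkhorn ranking should be reported with its margins.

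We have not determined the best base of the exponential, or the exact number of possible reversals for small $n\ge5$. Our patterns contain many ties, and it would be interesting to know whether the same growth occurs for tournaments.

\appendix
\section{Proofs}

We use three published results.

\begin{theorem}[\citealp{FranklinLorenz1989}]
\label{thm:FL}
Let the entries of $\mathbf A$ lie in $[1/9,9]$, and measure distances by Hilbert's projective metric $\log\max_{i,j}(u_iv_j/(u_jv_i))$. In \eqref{eq:SK}, the distance of each new vector from the corresponding exact scaling vector is at most $40/41$ times that of the preceding one.
\end{theorem}

Here $40/41=(81-1)/(81+1)$ is Birkhoff's contraction ratio for matrices with cross ratios at most $9^4$.

\begin{theorem}[\citealp{Milnor1964}]
\label{thm:milnor}
A subset of $\mathbb R^N$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{N-1}$ connected components.
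\end{theorem}

\begin{theorem}[\citealp{JeronimoEtAl2013}, special case of Theorem 1]
\label{thm:JPT}
Let $Z\subseteq\mathbb R^N$, $N\ge2$, be the common zero set of $r$ polynomials, and let $g$ be another polynomial. Suppose that all have degree at most $2$ and integer coefficients of absolute value at most $H$, where $H\ge2N+2r$. At an isolated point of $Z$, either $g=0$ or $|g|\ge(2^{4+N/2}H)^{-N4^N}$.
\end{theorem}

We also need a normal form of the scaling equations. Let $\mathbf A$ be any matrix with entries in $[1/9,9]$. Put $X=\sum_ix_i$, $Y=\sum_jy_j$, $\mathbf u=Y\mathbf x$, $\mathbf v=X\mathbf y$, and $\omega=1/(XY)$. Then $s_{ij}=\omega u_ia_{ij}v_j$ and $\omega\sum_iu_i=\omega\sum_jv_j=1$, so that
\begin{equation}
\label{eq:uv}
\frac1{u_i}=1+\omega\sum_j(a_{ij}-1)v_j,\qquad
\frac1{v_j}=1+\omega\sum_i(a_{ij}-1)u_i.
\end{equation}
The numbers $1/u_i$ and $1/v_j$ are weighted means of entries of $\mathbf A$. Therefore
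\begin{equation}
\label{eq:bounds}
1/9\le u_i,v_j\le9,\qquad0<\omega\le9/n.
\end{equation}
Moreover, $s_{ij}\ge9^{-4}/n$ and $\mathbf w\propto\sqrt{\mathbf v/\mathbf u}$.

\begin{proof}[Proof of Lemma~\ref{lem:slp}]
We store numbers $X_0,\ldots,X_L$ and all sums $X_a+X_b$ with $a<b$. Each product $2X_aX_b$ is an integer combination of the squares of the stored numbers, since it equals $(X_a+X_b)^2-X_a^2-X_b^2$ if $a\ne b$ and $2X_a^2$ if $a=b$.

Start with $X=(1,t,0,\ldots,0)$. For $j=2,\ldots,L$, simultaneously replace every $X_e$ with $e\ne j$ by $2X_0X_e$, and replace $X_j$ by $2X_aX_b$ if $g_j=g_ag_b$, or by $2X_0(X_a\pm X_b)$ if $g_j=g_a\pm g_b$. Update the sums accordingly. By induction, $X$ is then a positive integer multiple of $(g_0,\ldots,g_j,0,\ldots,0)$. All coefficients are at most $8$ in absolute value. It remains to add zero coordinates if the width is below $8$, and to permute the rows of the last matrix.
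\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Norms are Euclidean or spectral, and the constants in $O(\cdot)$ are absolute. Put $B=10W^2$ and $\Lambda=B^{2^{L+1}}$. Let $K\ge2$ be the least integer such that $K+L$ is even and $\delta=2^{-2^K}$ satisfies
\begin{equation}
\label{eq:K}
\Lambda^{4L+6}\,\delta\le2^{-2^k}.
\end{equation}
Then $K=O(k+L+\log W)$, and $d=K+L+1$ is odd.

\smallskip\noindent\emph{Step 1: padding the program.}
The entries of $\mathbf N_j\mathbf N_j^\top$ are at most $W^3$ in absolute value. Hence $W^4\mathbf I-\mathbf N_j\mathbf N_j^\top$ is a symmetric, diagonally dominant integer matrix with nonnegative diagonal. It is therefore a sum of matrices $\mathbf z\mathbf z^\top$ with $\mathbf z$ of the form $\mathbf e_a\pm\mathbf e_b$ ($a\ne b$) or $\mathbf e_a$: the first kind supplies the off-diagonal entries and the second supplies what remains of the diagonal. Taking traces shows that there are at most $W^5$ terms.

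Append these vectors to $\mathbf N_j$ as columns, and add zero columns and rows to obtain a square matrix $\mathbf M_{K+j}$ of order $V=W+W^5$. Its first $W$ rows are orthogonal and have squared norm $W^4$. On vectors supported on the first $W$ coordinates it acts as $\mathbf N_j$. For $\theta\in\{t,1/t\}$, extend $\mathbf b,\mathbf b'$ by zeros and put
\[
\mathbf M_0=\cdots=\mathbf M_{K-1}=\mathbf e_1\mathbf e_1^\top,\qquad
\mathbf M_K=(\mathbf b+\mathbf b'/\theta)\,\mathbf e_1^\top.
\]
For each $0\le\ell<d$ there is a number $\kappa_\ell\in[0,B^2]$ with
\begin{equation}
\label{eq:iso}
\mathbf M_\ell\mathbf M_\ell^\top\mathbf M_\ell=\kappa_\ell\mathbf M_\ell,\qquad\|\mathbf M_\ell\|\le B.
\end{equation}

\smallskip\noindent\emph{Step 2: a preliminary pattern.}
Each layer $\ell=0,\ldots,d$ consists of classes $(\ell,a,\rho)$, where $1\le a\le V$ and $1\le\rho\le4$. Layer $-1$ consists of a single class, the seed. Each class contains $4W$ alternatives, labelled by the integers modulo $4W$. This uses $O(W^6d)$ alternatives, which is at most $n$ when $C$ is large. The remaining alternatives form one more class and tie with everyone.

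Two classes in consecutive layers are joined by a \emph{link} of some type $(\mu,\nu)$, with $0\le\mu,\nu\le2W$. This means that member $i$ of the class in the even layer beats members $i+1,\ldots,i+\mu$ of the other class and is beaten by members $i+\mu+1,\ldots,i+\mu+\nu$. All other pairs tie. Let
\[
\chi=(1,-1,0,0),\qquad\psi=(1,1,-1,-1).
\]
The link between $(\ell,a,\rho)$ and $(\ell+1,a',\rho')$ has
\[
\begin{aligned}
\mu&=W+(\mathbf M_\ell)_{a'a}\chi_{\rho'}\psi_\rho,&\nu&=0&&\text{if }\ell\ne K,\\
\mu&=W+(\mathbf b\mathbf e_1^\top)_{a'a}\chi_{\rho'}\psi_\rho,\quad&\nu&=W-(\mathbf b'\mathbf e_1^\top)_{a'a}\chi_{\rho'}\psi_\rho\quad&&\text{if }\ell=K.
\end{aligned}
\]
In both cases $\mu-\nu/\theta$ equals $(\mathbf M_\ell)_{a'a}\chi_{\rho'}\psi_\rho$ plus a term depending only on $\ell$ and $\theta$. The link between the seed and $(0,a,\rho)$ has type $(W+\chi_\rho,0)$ if $a=1$ and $(W,0)$ otherwise.

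Every block of the resulting matrix $\mathbf A(t)$ has constant row sums and constant column sums. Thus the iterates \eqref{eq:SK} are constant on classes, and by Theorem~\ref{thm:FL} so are $\mathbf u$ and $\mathbf v$. Steps 3--6 use only this fact, \eqref{eq:uv}, and \eqref{eq:bounds}.

\smallskip\noindent\emph{Step 3: the exact equations.}
For $\theta=t$, let $z$ denote the value of $\mathbf u$ on even layers and of $\mathbf v$ on odd layers. For $\theta=1/t$, exchange $\mathbf u$ and $\mathbf v$. Put $\lambda=\omega(\theta-1)$. Since $\mu(\theta-1)+\nu(1/\theta-1)=(\theta-1)(\mu-\nu/\theta)$, in both cases \eqref{eq:uv} says that
\[
1/z_{\mathcal C}=1+\lambda\sum_{\mathcal C'}(\mu-\nu/\theta)\,z_{\mathcal C'},
\]
where the sum is over the classes linked to $\mathcal C$. Define vectors $\mathbf Q_\ell,\mathbf R_\ell\in\mathbb R^V$ by
$Q_{\ell,a}=\sum_\rho\psi_\rho z_{\ell,a,\rho}$ and $R_{\ell,a}=\sum_\rho\chi_\rho z_{\ell,a,\rho}$. Substituting the link types gives
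\begin{equation}
\label{eq:z}
1/z_{\ell,a,\rho}=H_\ell+\sigma_{\ell,a}\chi_\rho+f_{\ell,a}\psi_\rho,
\end{equation}
where $H_\ell$ does not depend on $a$ or $\rho$, and
\begin{equation}
\label{eq:sf}
\sig_0=\lambda z_{\rm seed}\,\mathbf e_1,\qquad
\sig_{\ell+1}=\lambda\mathbf M_\ell\mathbf Q_\ell,\qquad
\mathbf f_\ell=\lambda\mathbf M_\ell^\top\mathbf R_{\ell+1},\qquad
\mathbf f_d=\mathbf 0.
\end{equation}
Omitting the indices $\ell,a$, we obtain from \eqref{eq:z}
\begin{equation}
\label{eq:QR}
Q=\frac{2\sigma^2}{(H+f)\bigl((H+f)^2-\sigma^2\bigr)}-\frac{4f}{H^2-f^2},\qquad
R=\frac{-2\sigma}{(H+f)^2-\sigma^2}.
\end{equation}

Each alternative ties with all but $O(W^6)$ others. Hence \eqref{eq:uv} and \eqref{eq:bounds} give
\begin{equation}
\label{eq:near1}
1/u_i=1+O(W^6/n),\qquad1/v_j=1+O(W^6/n).
\end{equation}
The vectors $\mathbf 1,\chi,\psi$ are orthogonal, so $H_\ell-1$, $\sigma_{\ell,a}$, and $f_{\ell,a}$ are also $O(W^6/n)$. Furthermore, $\sqrt V=O(W^{5/2})$ and $|\lambda|\le72/n$. Fix a sufficiently small absolute constant $\eta>0$. By taking $C$ large, we ensure that
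\[
|u_i-1|,\ |v_j-1|,\ |H_\ell-1|,\ \|\sig_\ell\|,\ \|\mathbf f_\ell\|,\ B|\lambda|\ \le\ \eta.
\]

\smallskip\noindent\emph{Step 4: one layer performs one squaring.}
By \eqref{eq:QR}, $\|\mathbf R_\ell\|\le3\|\sig_\ell\|$ and $\|\mathbf Q_\ell\|\le3\|\sig_\ell\|^2+5\|\mathbf f_\ell\|$. For $\ell<d$, \eqref{eq:sf} then gives $\|\mathbf f_\ell\|\le3\eta\|\sig_{\ell+1}\|$ and
$\|\sig_{\ell+1}\|\le3\eta\|\sig_\ell\|^2+15\eta^2\|\sig_{\ell+1}\|$. Consequently,
\begin{equation}
\label{eq:crude}
\|\mathbf f_\ell\|\le\|\sig_{\ell+1}\|\le\|\sig_\ell\|^2.
\end{equation}
Using this and $\mathbf f_d=\mathbf 0$ to expand \eqref{eq:QR}, we find
\begin{align*}
\mathbf Q_\ell&=2H_\ell^{-3}\,\sig_\ell\circ\sig_\ell-4H_\ell^{-2}\,\mathbf f_\ell+O(\|\sig_\ell\|^4),\\
\mathbf f_\ell&=-2\lambda H_{\ell+1}^{-2}\,\mathbf M_\ell^\top\sig_{\ell+1}+O(\|\sig_{\ell+1}\|^3).
\end{align*}
It follows that
\[
\sig_{\ell+1}=\frac{2\lambda}{H_\ell^3}\,\mathbf M_\ell(\sig_\ell\circ\sig_\ell+\mathbf r_\ell)
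+\frac{8\lambda^2}{H_\ell^2H_{\ell+1}^2}\,\mathbf M_\ell\mathbf M_\ell^\top\sig_{\ell+1},
\qquad\|\mathbf r_\ell\|=O(\|\sig_\ell\|^4).
\]
By \eqref{eq:sf}, $\sig_{\ell+1}$ lies in the range of $\mathbf M_\ell$. Hence \eqref{eq:iso} gives $\mathbf M_\ell\mathbf M_\ell^\top\sig_{\ell+1}=\kappa_\ell\sig_{\ell+1}$, and we can move the last term to the left. Since $\lambda^2\kappa_\ell\le\eta^2$, we obtain a scalar $g_\ell$ such that
\begin{equation}
\label{eq:gate}
\sig_{\ell+1}=g_\ell\,\mathbf M_\ell(\sig_\ell\circ\sig_\ell+\mathbf r_\ell),\qquad
g_\ell=2\lambda(1+O(\eta)),\qquad\|\mathbf r_\ell\|\le\|\sig_\ell\|^3.
\end{equation}

\smallskip\noindent\emph{Step 5: accumulation of errors.}
For $\ell\le K$ we have $\sig_\ell=\gamma_\ell\mathbf e_1$, where $\gamma_0=\lambda(1+O(\eta))$ and $\gamma_{\ell+1}=2\lambda(1+O(\eta))\gamma_\ell^2$ for $\ell<K$. For $\ell\ge K$ define $\gamma_{\ell+1}=g_\ell\gamma_\ell^2$. All these numbers are nonzero.

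When the two systems must be distinguished, a hat refers to $\theta=1/t$ and its absence to $\theta=t$. We have $\lambda>0$ and $|\hat\lambda|=\lambda/t\le\lambda/2$. Therefore all $\gamma_\ell$ are positive, and
\[
\frac{|\hat\gamma_0|}{\gamma_0}\le\frac23,\qquad
\frac{|\hat\gamma_{\ell+1}|}{\gamma_{\ell+1}}\le\frac23\left(\frac{\hat\gamma_\ell}{\gamma_\ell}\right)^2.
\]
This gives $|\hat\gamma_K|/\gamma_K\le\frac32(4/9)^{2^K}\le\delta$, because $K\ge2$. Also, $\gamma_K\le\eta^{2^K}\le\delta$ by \eqref{eq:crude}. Hence
\begin{equation}
\label{eq:gamma}
0<\gamma_\ell\le\delta,\qquad|\hat\gamma_\ell|\le\delta\gamma_\ell\qquad(K\le\ell\le d).
\end{equation}

In either system, compare $\mathbf q_\ell=\sig_\ell/\gamma_\ell$ with the exact recursion $\mathbf P_K=\mathbf e_1$, $\mathbf P_{\ell+1}=\mathbf M_\ell(\mathbf P_\ell\circ\mathbf P_\ell)$. By Step 1,
\[
P_{d,i}=\theta^{-2^L}p_i(\theta)\qquad(i\le W).
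\]
From $B\|\mathbf P_{\ell+1}\|\le(B\|\mathbf P_\ell\|)^2$ we get $\|\mathbf P_\ell\|\le\Lambda/B\le\Lambda-1$. Let $E_\ell=\|\mathbf q_\ell-\mathbf P_\ell\|$, so that $E_K=0$. If $E_\ell\le1$, then $\|\mathbf q_\ell\|\le\Lambda$, and \eqref{eq:gate} and \eqref{eq:gamma} yield
\[
E_{\ell+1}\le B(2\Lambda E_\ell+\delta\Lambda^3)\le\tfrac12\Lambda^4(E_\ell+\delta).
\]
By induction and \eqref{eq:K}, $E_{K+j}\le\Lambda^{4j}\delta\le1$ for $j\le L+1$. In particular, $E_d\le\Lambda^{4L+4}\delta$ and $\|\mathbf q_d\|\le\Lambda$ in both systems.

\smallskip\noindent\emph{Step 6: reading the output.}
For $i\le m$, let alternative $i$ be one member of the class $(d,i,2)$. As $d$ is odd and $\mathbf f_d=\mathbf 0$, equation \eqref{eq:z} gives
\[
\frac{v_i}{u_i}=\frac{\hat H_d-\hat\sigma_{d,i}}{H_d-\sigma_{d,i}}.
\]
The logarithm of this number differs from $\log(\hat H_d/H_d)+\sigma_{d,i}/H_d$ by at most
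\[
\sigma_{d,i}^2+2|\hat\sigma_{d,i}|\le\gamma_d\,\delta(\Lambda^2+2\Lambda).
\]
Hence, with $\beta$ independent of $i$,
\[
\log w_i=\beta+\frac{\gamma_d}{2H_d}\bigl(t^{-2^L}p_i(t)+\varepsilon_i'\bigr),\qquad|\varepsilon_i'|\le2\Lambda^{4L+4}\delta.
\]
Put $\gamma(t)=\gamma_d\,t^{-2^L}/(2H_d)$. Since $t^{2^L}\le\Lambda$, \eqref{eq:main} follows from \eqref{eq:K} and \eqref{eq:gamma}.

\smallskip\noindent\emph{Step 7: the final pattern.}
Alternatives $1,\ldots,m$ tie with each other. They beat no one, because $d$ is odd and $d-1\ne K$. Multiplying their rows by $t$ and dividing their columns by $t$ therefore gives the matrix of another pattern. This is a diagonal similarity. It multiplies their priorities by $t\ge2$, which preserves \eqref{eq:main} and, by \eqref{eq:near1}, puts them above all other alternatives. It also preserves $\lambda_{\max}$, which is at most the largest row sum $n+O(W^6)$ of the preliminary matrix. This proves the three properties, and the construction clearly takes polynomial time.
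\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Choose continuous functions $F_1,\ldots,F_m$ on $[2,9]$ which on each subinterval are in the assigned order and differ by at least $3$. By the Weierstrass theorem, approximate each within $1$ by a polynomial with rational coefficients, and multiply all of these by a common positive denominator. The resulting integer polynomials have the assigned orders, with gaps of at least $1$. Compute them by a straight-line program, and apply Lemma~\ref{lem:slp} and Proposition~\ref{prop:main} with $k=1$. The errors in \eqref{eq:main} are at most $1/4$ and cannot change the order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reversals}]
Apply Proposition~\ref{prop:main} to Example~\ref{ex:cheb} with $m=2$, $k=1$, and the largest admissible $L$, which is at least $cn$ for large $n$. By \eqref{eq:main}, $w_1-w_2$ has alternating signs at $2^L+1$ points.

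For the upper bound, normalize the scaling by $x_1=1$. The ratios $w_i(t)/w_j(t)$ are real analytic on $(1,\infty)$, as the proof of Proposition~\ref{prop:margin} shows. So, if the pair $i,j$ has any reversal, the solutions of $w_i(t)=w_j(t)$ are isolated. Introduce a variable $t'$ and replace the entries $1/t$ by $t'$. The scaling equations, together with $tt'=1$, $x_1=1$, and $x_iy_j=x_jy_i$, have degree at most $3$ and define a subset of $\mathbb R^{2n+2}$. Since the positive scaling is unique, each solution of $w_i(t)=w_j(t)$ gives an isolated point of this set. By Theorem~\ref{thm:milnor} there are at most $3\cdot5^{2n+1}=15\cdot25^n$ of them.

For the eigenvector method, the entries of $t\mathbf A(t)$ are polynomials of degree at most $2$. Its Perron root $z$ is simple, so it depends analytically on $t$, and the first column of $\operatorname{adj}(z\mathbf I-t\mathbf A(t))$ is a Perron vector. Consider the set of $(t,z)\in\mathbb R^2$ where $\det(z\mathbf I-t\mathbf A(t))=0$ and entries $i$ and $j$ of this column agree. If the pair has any reversal, each $t$ at which its weights are equal again gives an isolated point. Both equations have degree at most $2n$, so there are at most $2n(4n-1)<8n^2$ such points.
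\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Fix $t_0\in[2,9]$, and let $\mathbf S$ be the scaling of $\mathbf A(t_0)$. Write row and column factors as $x_a(t_0)e^{\xi_a}$ and $y_b(t_0)e^{\zeta_b}$. One iteration for $\mathbf A(t)$ is the map $\bxi\mapsto\Phi(\bxi,t)$ given by
\[
\zeta_b=-\log\sum_as_{ab}(t/t_0)^{\tau_{ab}}e^{\xi_a},\qquad
\Phi_a=-\log\sum_bs_{ab}(t/t_0)^{\tau_{ab}}e^{\zeta_b}.
\]
We regard $\bxi$, $\boldsymbol\zeta$, and $\Phi$ as elements of $\mathbb C^n/\mathbb C\mathbf 1$ with the norm $|\bxi|=\max_{a,b}|\xi_a-\xi_b|$, and we use the representative with $\xi_1=0$. Since the sums are weighted means, $\boldsymbol\zeta$ and $\Phi$ are holomorphic and have norm at most $1$ when $|\bxi|$ and $|t-t_0|$ are below a small absolute constant.

We have $\Phi(\mathbf 0,t_0)=\mathbf 0$, and the derivative with respect to $\bxi$ at this point is $\mathbf S\mathbf S^\top$. Its norm is at most $1-9^{-4}$, because $\mathbf S$ is doubly stochastic with entries at least $9^{-4}/n$. By Cauchy's estimates, the first and second derivatives of $\Phi$ are bounded by absolute constants on a smaller neighbourhood. Hence there are absolute constants $r_1,r_2>0$ such that $\Phi(\cdot,t)$ maps the ball $|\bxi|\le r_1$ into itself and contracts it, uniformly for complex $t$ with $|t-t_0|<r_2$.

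The fixed point is a uniform limit of holomorphic functions of $t$. For real $t$ it is real and gives the Sinkhorn scaling. Thus $F(t)=\log(w_i(t)/w_j(t))$ extends holomorphically to this disc as
\[
F(t_0)+\tfrac12(\zeta_i-\zeta_j-\xi_i+\xi_j).
\]
The same argument, with radii depending on $t_0$, proves analyticity at every $t_0>1$.

By \eqref{eq:bounds}, $|F(t_0)|\le\log81$. The extensions agree on overlapping discs, so $F$ is holomorphic and bounded by an absolute constant $C$ on the $r_2$-neighbourhood of $[2,9]$. Map this fixed convex domain conformally onto the unit disc. The image of $[2,9]$ is compact, so there is an absolute $q<1$ with $|z-z'|/|1-\overline{z'}z|\le q$ for all $z,z'$ in it. Dividing $F$ by the Blaschke product of the $R$ given zeros and applying the maximum principle gives $|F|\le Cq^R$ on $[2,9]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iterations}]
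\emph{The matrix.}
Write $n=2N$, with $N$ even. Take the program with $W=2$, $L=1$, $\mathbf b=\mathbf 0$, $\mathbf b'=(0,1)$, and $\mathbf N_1=\mathbf I$, whose output is $(0,1)$. Let $k$ be as large as Proposition~\ref{prop:main} allows for order $N$, so that $k\ge cN$. Let $\mathbf B$ be the matrix of the preliminary pattern in Step 2 at $t=2$.

All classes have even size, so we can choose signs $\pi_i=\pm1$ that sum to zero on each class. Put $\mathbf G^\pm=(2^{\pm\pi_i\pi_j})$ and
\[
\mathbf A=\begin{pmatrix}\mathbf B&\mathbf G^+\\\mathbf G^-&\mathbf B\end{pmatrix},\qquad
\bar{\mathbf A}=\begin{pmatrix}\mathbf B&\frac54\mathbf J\\\frac54\mathbf J&\mathbf B\end{pmatrix}.
\]
The matrix $\mathbf A$ is reciprocal. Let $\mathcal F_1$ be the class $(d,1,2)$ in the first half, and let $\mathcal F_2$ be the class $(d,2,2)$ in the second half. Let $\mathbf D$ be diagonal, with entries $2$ on $\mathcal F_1\cup\mathcal F_2$, $1$ on the rest of the first half, and $1/2$ on the rest of the second half. The required matrix is $\mathbf D\mathbf A\mathbf D^{-1}$. Its entries are powers of $2$ between $1/8$ and $8$, and $\mathbf w$ and $\mathbf w^{(h)}$ will refer to it.

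\smallskip\noindent\emph{The exact priorities.}
On vectors that are constant on the classes of each half, $\mathbf A$ and $\mathbf A^\top$ act as $\bar{\mathbf A}$ and $\bar{\mathbf A}^\top$, and they preserve this property. Hence $\mathbf A$ and $\bar{\mathbf A}$ have the same scaling vectors $\mathbf x,\mathbf y$. Up to scalars, these consist of two copies of the scaling vectors of
\[
\tfrac49\bigl(\mathbf B+\tfrac54\mathbf J\bigr)=\mathbf J+\tfrac49(\mathbf B-\mathbf J).
\]
Let $\mathbf u,\mathbf v,\omega$ be the normalized quantities of this last matrix. Then $\mathbf u$, $\mathbf v$, and $\frac49\omega$ satisfy \eqref{eq:uv} and \eqref{eq:bounds} for $\mathbf B$, and $\mathbf u,\mathbf v$ are constant on classes. Steps 3--6 therefore apply. They give $u_i,v_j=1+O(1/N)$ and
\begin{equation}
\label{eq:gap}
0<\log(w_j/w_i)\le2\cdot2^{-2^k}\qquad(i\in\mathcal F_1,\ j\in\mathcal F_2).
\end{equation}
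Because of $\mathbf D$, the priorities on $\mathcal F_1\cup\mathcal F_2$ exceed all others by a factor of at least $2-O(1/N)$. Thus $\mathbf w$ is maximal exactly on $\mathcal F_2$.

\smallskip\noindent\emph{The iterates.}
The scaling $\bar{\mathbf S}$ of $\bar{\mathbf A}$ has entries $\frac49\omega u_i\bar a_{ij}v_j$, with $N\omega=1+O(1/N)$. Each of its rows and columns is therefore within $O(1/N)$, in the $\ell_1$ norm, of the corresponding one of
\[
\mathbf S_0=\frac1{9N}\begin{pmatrix}4\mathbf J&5\mathbf J\\5\mathbf J&4\mathbf J\end{pmatrix}.
\]
Running \eqref{eq:SK} on $\mathbf D\mathbf A\mathbf D^{-1}$ amounts to running it on $\bar{\mathbf A}$ from the initial vector $\mathbf D\mathbf 1$. Explicitly, put $\bxi^0=\mathbf D\mathbf 1/\mathbf x$, $\bxi^{2h-1}=1/(\bar{\mathbf S}^\top\bxi^{2h-2})$, and $\bxi^{2h}=1/(\bar{\mathbf S}\bxi^{2h-1})$. Then
\begin{equation}
\label{eq:iter}
\mathbf w^{(h)}\propto\mathbf w\circ\sqrt{\bxi^{2h-1}/\bxi^{2h}}.
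\end{equation}

Let $\bxi^+$ be the successor of $\bxi$ in this sequence. Suppose that $\max\bxi/\min\bxi\le1+\Delta$ with $\Delta\le4$, and let $\rho$ be the ratio of the means of $\bxi$ over the first and second halves. Both $\bar{\mathbf S}$ and $\mathbf S_0$ are doubly stochastic, so their difference annihilates constant vectors on either side. Hence, for $i$ in the first half and $j$ in the second,
\begin{equation}
\label{eq:half}
\frac{\xi_i^+}{\xi_j^+}=\frac{5\rho+4}{4\rho+5}+O(\Delta/N)=1+\frac{\rho-1}{4\rho+5}+O(\Delta/N).
\end{equation}

Call $\bxi$ \emph{$g$-separated} if $1+g\le\xi_i/\xi_j\le1+2g$ for all such $i,j$. For $\bxi^0$ we have $\rho=2+O(1/N)$. The ratios for $\bxi^1$ are thus $14/13+O(1/N)$, and $\bxi^1$ is $\frac1{20}$-separated for large $N$.

If $\bxi$ is $g$-separated with $0<g\le1/20$, we may take $\Delta=2g$, and $\phi=(\rho-1)/(4\rho+5)$ lies in $[g/10,2g/9]$. Once $N$ exceeds an absolute constant, \eqref{eq:half} shows that $\bxi^+$ is $g^+$-separated with $g^+=3\phi/4\in[g/14,g/6]$.

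By induction, $\bxi^{2h-1}$ is $g$-separated for some $g\in[14^{-2h},1/20]$, and $\xi^{2h}_i/\xi^{2h}_j\le1+g/3$. For $i\in\mathcal F_1$ and $j\in\mathcal F_2$, \eqref{eq:gap} and \eqref{eq:iter} now give
\[
2\log\frac{w_i^{(h)}}{w_j^{(h)}}\ge\log\frac{1+g}{1+g/3}-4\cdot2^{-2^k}\ge\frac{14^{-2h}}2-4\cdot2^{-2^k}.
\]
This is positive for $1\le h\le2^k/11$, because $8\cdot196^h<2^{11h}$. By \eqref{eq:iter}, the components of $\mathbf w^{(h)}/\mathbf w$ differ by a factor of at most $1.1$, so no alternative outside $\mathcal F_1\cup\mathcal F_2$ comes first. Hence $\mathbf w^{(h)}$ is maximal exactly on $\mathcal F_1$ for all these $h$. This proves the lower bound.

\smallskip\noindent\emph{The upper bound.}
Take any matrix on Saaty's scale, impose $x_1=1$, and multiply the scaling equations by $2520$. We obtain $2n+1$ equations of degree at most $2$ in $2n$ variables, with bounded integer coefficients. The positive solution is an isolated point, and by \eqref{eq:bounds} it satisfies $x_i\le81$ and $y_j\le9$. If $w_i>w_j$, Theorem~\ref{thm:JPT} applied to $y_ix_j-y_jx_i$ gives
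\[
\left(\frac{w_i}{w_j}\right)^2-1=\frac{y_ix_j-y_jx_i}{y_jx_i}\ge2^{-2^{O(n)}}.
\]
The initial Hilbert distance is at most $\log81$. By Theorem~\ref{thm:FL}, $\log(w_i^{(h)}/w_j^{(h)})$ differs from $\log(w_i/w_j)$ by at most $(40/41)^{2h-1}\log81$. For a suitable $C$, this is smaller than $\log(w_i/w_j)$ whenever $h\ge2^{Cn}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allender et~al.(2009)]{AllenderEtAl2009}
Allender, E., B\"urgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B., 2009. On the complexity of numerical analysis. SIAM Journal on Computing 38, 1987--2006.

\bibitem[Boz\'oki and Csat\'o(2026)]{BozokiCsato2026}
Boz\'oki, S., Csat\'o, L., 2026. Theoretical properties of the eigenvector method. arXiv:2603.24274.

\bibitem[Bressan and Peserico(2010)]{BressanPeserico2010}
Bressan, M., Peserico, E., 2010. Choose the damping, choose the ranking? Journal of Discrete Algorithms 8, 199--213.

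\bibitem[Brunelli and Lorenzini(2026)]{BrunelliLorenzini2026}
Brunelli, M., Lorenzini, S., 2026. Pairwise comparisons meet optimal transport theory. arXiv:2609.19841.

\bibitem[Etessami and Yannakakis(2009)]{EtessamiYannakakis2009}
Etessami, K., Yannakakis, M., 2009. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. Journal of the ACM 56, Article 1.

\bibitem[Franklin and Lorenz(1989)]{FranklinLorenz1989}
Franklin, J., Lorenz, J., 1989. On the scaling of multidimensional matrices. Linear Algebra and its Applications 114/115, 717--735.

\bibitem[Furtado and Johnson(2026)]{FurtadoJohnson2026}
Furtado, S., Johnson, C., 2026. Existence of reciprocal matrices with specified orders for the right and inverse left Perron eigenvectors. arXiv:2605.16267.

\bibitem[Genest et~al.(1993)]{GenestEtAl1993}
Genest, C., Lapointe, F., Drury, S.W., 1993. On a proposal of Jensen for the analysis of ordinal pairwise preferences using Saaty's eigenvector scaling method. Journal of Mathematical Psychology 37, 575--610.

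\bibitem[Gwozdz(2026)]{Gwozdz2026}
Gwozdz, M., 2026. Entropic optimal transport need not select a zero-temperature limit. arXiv:2607.16881.

\bibitem[He(2025)]{He2025}
He, K., 2025. Phase transition of the Sinkhorn--Knopp algorithm. arXiv:2507.09711.

\bibitem[Jeronimo et~al.(2013)]{JeronimoEtAl2013}
Jeronimo, G., Perrucci, D., Tsigaridas, E., 2013. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM Journal on Optimization 23, 241--255. arXiv:1112.0544.

\bibitem[Milnor(1964)]{Milnor1964}
Milnor, J., 1964. On the Betti numbers of real varieties. Proceedings of the American Mathematical Society 15, 275--280.

\bibitem[Miltzow and Schmiermann(2021)]{MiltzowSchmiermann2021}
Miltzow, T., Schmiermann, R.F., 2021. On classifying continuous constraint satisfaction problems. Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science.

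\bibitem[Petr\'oczy and Csat\'o(2021)]{PetroczyCsato2021}
Petr\'oczy, D.G., Csat\'o, L., 2021. Revenue allocation in Formula One: a pairwise comparison approach. International Journal of General Systems 50, 243--261.

\bibitem[Rowland and Wu(2024)]{RowlandWu2024}
Rowland, E., Wu, J., 2024. The entries of the Sinkhorn limit of an $m\times n$ matrix. arXiv:2409.02789.

\bibitem[Saaty(1977)]{Saaty1977}
Saaty, T.L., 1977. A scaling method for priorities in hierarchical structures. Journal of Mathematical Psychology 15, 234--281.

\bibitem[Sinkhorn(1964)]{Sinkhorn1964}
Sinkhorn, R., 1964. A relationship between arbitrary positive matrices and doubly stochastic matrices. Annals of Mathematical Statistics 35, 876--879.

\bibitem[Tarasov and Vyalyi(2008)]{TarasovVyalyi2008}
Tarasov, S.P., Vyalyi, M.N., 2008. Semidefinite programming and arithmetic circuit evaluation. Discrete Applied Mathematics 156, 2070--2078.

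\bibitem[Tran(2013)]{Tran2013}
Tran, N.M., 2013. Pairwise ranking: choice of method can produce arbitrarily different rank order. Linear Algebra and its Applications 438, 1012--1024.

\end{thebibliography}

\end{document}
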